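\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tth}{\theta^*}
\newcommand{\hth}{\hat\theta}
\newcommand{\bth}{\bar\theta}
\newcommand{\oPsi}{\overline\Psi}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Localized Debiased Machine Learning without Chaining:\\ A Short Proof of Asymptotic Linearity}
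\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Kallus, Mao, and Uehara on localized debiased machine learning (LDML). It gives an asymptotically linear expansion, uniform over distributions and with an explicit remainder, for a cross-fitted solution of a possibly discontinuous estimating equation. The existing proof imports a local maximal inequality that rests on chaining, the contraction principle, and moment inequalities for suprema. We give a short proof that imports no empirical process theory. Its probabilistic part consists of an inequality between two real numbers and a union bound over one net. Its deterministic part compares the estimator directly with the root of the linearized equation. We obtain the full remainder bound, under somewhat weaker rate conditions. We also show that one rate in the original statement has to be read as the original proof reads it, since the literal statement has a counterexample, and we give the expansion that does hold under the literal reading.
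\end{abstract}

\section{Introduction}\label{sec:intro}

We study estimation of a parameter $\tth=(\tth_1,\tth_2)\in\Theta\subseteq\mathbb R^d$ that solves
\begin{equation}\label{eq:moment}
\PP\,\psi\big(Z;\theta,\eta_1^*(Z;\theta_1),\eta_2^*(Z)\big)=0,
\end{equation}
given independent observations $Z_1,\dots,Z_N$ from $\PP$. The score $\psi$ takes values in $\mathbb R^d$, and the nuisance functions $\eta_1^*,\eta_2^*$ are unknown. The LDML method of \citet{kmu} fits $\eta_1^*(\cdot\,;\theta_1)$ at one pilot value of $\theta_1$ and holds that fit fixed while solving a cross-fitted version of \eqref{eq:moment}. Their Theorem~1 shows that, to first order, this does as well as knowing the nuisances.\footnote{Numbering, and our comments on the printed statement, refer to the arXiv text of that paper. We make no claim about the wording of the journal version.}

The difficulty in this theorem is that $\psi$ may be unbounded and discontinuous in $\theta$. Cross-fitting makes the fitted nuisances independent of the observations at which they are evaluated, but the final estimator still depends on all of the data. One therefore needs a bound on sampling error that is uniform in $\theta$ and that improves when the variance is small. \citet{kmu} take this bound from Lemma~6.2 of \citet{dml}, which in turn comes from \citet{cck}. Most of the depth of their proof lies in that citation.

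We prove the whole theorem, including the uniform bound, from Taylor's formula, the inequalities of Jensen and Markov, and the Lyapunov central limit theorem. Two observations make this possible. First, the hypotheses of the theorem leave a factor $\log N$ to spare, which pays for a union bound over a single net of polynomial size. Chaining is thus unnecessary. Second, if we symmetrize with a quadratic penalty on the \emph{ghost sample only}, then integrating out that sample produces the population second moment. No empirical variance ever appears, so the tools that would control it are unnecessary too. This second device comes from learning theory \citep{gsz,lhj}. Section~\ref{sec:related} discusses earlier work, Appendix~\ref{app:compare} compares the two proofs, and Appendix~\ref{app:proofs} gives our proof in full.

\subsection{Motivating Example: Quantiles of a Potential Outcome}\label{sec:example}

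Let $Z=(X,T,Y)$ consist of covariates, a binary treatment, and the outcome $Y=Y(T)$, with $Y(1)$ independent of $T$ given $X$. The efficient score for the $\gamma$-quantile of $Y(1)$ is
\begin{equation}\label{eq:quantile}
\psi(Z;\theta,\eta_1,\eta_2)=\frac{\ind[T=1]}{\eta_2}\big(\ind[Y\le\theta]-\eta_1\big)+\eta_1-\gamma,
\end{equation}
with $\eta_1^*(Z;\theta)=\PP(Y\le\theta\mid X,T=1)$ and $\eta_2^*(Z)=\PP(T=1\mid X)$. Once the nuisances are held fixed, the empirical equation is a step function of $\theta$. It cannot be linearized by differentiation, and it typically has no exact root. Our proof accordingly differentiates only expectations and works with approximate roots.

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, $\cB(x;t)$ is an open ball, and $\|f\|_{\QQ,p}=(\QQ\|f\|^p)^{1/p}$, where $\QQ f=\int f\,d\QQ$. For a pair $\eta=(\eta_1,\eta_2)$ of functions of $z$ alone, put
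\[
\psi_{\theta,\eta}(z)=\psi(z;\theta,\eta_1(z),\eta_2(z)),\qquad m(\theta,\eta)=\PP\psi_{\theta,\eta}.
\]
Let $\eta^*=(\eta_1^*(\cdot\,;\tth_1),\eta_2^*)$ and $\psi^*=\psi_{\tth,\eta^*}$, so that $\PP\psi^*=0$. The distribution $\PP$ ranges over a model $\cP_N$, and all asymptotic statements are uniform over it. Thus $X_N=O_\PP(x_N)$ means $\lim_{M\to\infty}\limsup_N\sup_{\PP\in\cP_N}\PP(\|X_N\|>Mx_N)=0$, and $\leadsto$ denotes weak convergence along every sequence of distributions chosen from the $\cP_N$. Constants in $\lesssim$, and thresholds for ``large $N$,'' depend only on $d$, the number of folds, and the constants and sequences fixed in the assumptions. As usual, ``suitably measurable'' means that the suprema we take over a class are measurable. For completed measures, joint measurability in $(z,\theta)$ suffices.

\section{Method}\label{sec:method}

We begin with the idea behind the proof and then recall the estimator.

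\subsection{Motivation}

Let $J^*$ be the Jacobian at $\tth$ of the left side of \eqref{eq:moment}. LDML is designed for problems in which this Jacobian is unchanged by freezing the first nuisance at $\tth_1$.

\begin{assumption}[Invariant Jacobian]\label{as:jacobian}
$\partial_{\theta^\top}m(\theta,\eta^*)|_{\theta=\tth}=J^*$.
\end{assumption}

Near $\tth$, the empirical estimating function should then be close to the affine function
\begin{equation}\label{eq:bartheta}
S+J^*(\theta-\tth)=J^*(\theta-\bth),\qquad\text{where}\quad S=\frac1N\sum_{i=1}^N\psi^*(Z_i),\quad \bth=\tth-J^{*-1}S.
\end{equation}
Asymptotic linearity says exactly that the estimator is close to $\bth$. We therefore measure the approximation error in terms of the distance to $\bth$. Comparing the estimating function at the estimator and at $\bth$ then gives the expansion in one line, with no separate proof of $\sqrt N$-consistency.

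\subsection{The LDML Estimator}

\begin{definition}[LDML; \citealp{kmu}]\label{def:ldml}
Fix $K\ge3$. Independently of the data, partition $\{1,\dots,N\}$ into folds $\cD_1,\dots,\cD_K$ whose sizes differ by at most one. For each $k$, divide the other folds into two groups. The first group supplies a pilot estimate of $\tth_1$, the second a fit of $\eta_1^*$ at that pilot value, and the two together a fit of $\eta_2^*$. Call the fitted pair $\hat\eta^{(k)}$. The estimator is any $\hth\in\Theta$ with
\begin{equation}\label{eq:estimator}
\|\oPsi(\hth)\|\le\inf_{\theta\in\Theta}\|\oPsi(\theta)\|+\varepsilon_N,\qquad\text{where}\quad
\oPsi(\theta)=\frac1N\sum_{k=1}^K\sum_{i\in\cD_k}\psi_{\theta,\hat\eta^{(k)}}(Z_i).
\end{equation}
\end{definition}

The only feature of the nuisance construction that we use is that $\hat\eta^{(k)}$ is independent of the observations in fold $k$. We treat the partition as fixed from now on.

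\section{Theoretical Analysis}\label{sec:theory}

We now state the remaining hypotheses of \citet{kmu}, the theorem, and the one lemma that our proof needs. Section~\ref{sec:printed} explains three corrections to the printed statement. The first group of hypotheses concerns the score and a nonrandom set $\cT_N$ of nuisance pairs.

\begin{assumption}[Regularity of the Score]\label{as:score}
There are positive constants $c_1,\dots,c_7,a,v$ and $q>2$ such that, for every $\PP\in\cP_N$:
\begin{enumerate}[label=\roman*.]
\item $\Theta$ is compact and $\cB(\tth;c_1N^{-1/2}\log N)\subseteq\Theta$.
\item $m$ is twice continuously G\^ateaux differentiable in $(\theta,\eta)$.
\item $2\|m(\theta,\eta^*)\|\ge\|J^*(\theta-\tth)\|\wedge c_2$ on $\Theta$.
\item The singular values of $J^*$ lie in $[c_3,c_4]$.
\item The eigenvalues of $\Sigma=J^{*-1}\PP[\psi^*\psi^{*\top}]J^{*-\top}$ lie in $[c_5,c_6]$.
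\item We have $\eta^*\in\cT_N$. For each $\eta\in\cT_N$, the class $\cF_\eta$ of all coordinates of $\psi_{\theta,\eta}$, $\theta\in\Theta$, is suitably measurable and has a measurable envelope $F_\eta$ with $\|F_\eta\|_{\PP,q}\le c_7$. For each finitely supported probability measure $\QQ$ and each $\epsilon\in(0,1]$, it can be covered by at most $(a/\epsilon)^v$ closed $L_2(\QQ)$-balls of radius $\epsilon\|F_\eta\|_{\QQ,2}$.
\item $\partial_r\,m(\tth,\eta^*+r(\eta-\eta^*))|_{r=0}=0$ for each $\eta\in\cT_N$.
\end{enumerate}
\end{assumption}

The second group concerns the accuracy of the nuisance fits and of the solver.

\begin{assumption}[Accuracy of the Nuisance Fits]\label{as:nuisance}
There are positive sequences $\Delta_N,\delta_N,\tau_N\to0$ such that, for every $\PP\in\cP_N$:
\begin{enumerate}[label=\roman*.]
\item The event $\cE=\{\hat\eta^{(k)}\in\cT_N\text{ for all }k\}$ has probability at least $1-\Delta_N$.
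\item For all $\eta\in\cT_N$ and $\theta\in\Theta$,
\begin{equation}\label{eq:bias}
\|m(\theta,\eta)-m(\theta,\eta^*)\|\le\delta_N\tau_N.
\end{equation}
If also $\|\theta-\tth\|<\tau_N$, then $f(r)=m(\tth+r(\theta-\tth),\,\eta^*+r(\eta-\eta^*))$ satisfies
\begin{equation}\label{eq:curvature}
\sup_{0<r<1}\|f''(r)\|\le\delta_N\big(\|\theta-\tth\|+N^{-1/2}\big).
\end{equation}
\item $\varepsilon_N\le\delta_NN^{-1/2}$.
\end{enumerate}
\end{assumption}

The remainder depends on how far the score moves in mean square near $(\tth,\eta^*)$. Put
\[
b_N=N^{-1/2+1/q},\qquad t_N=(c_1\wedge1)N^{-1/2}\log N,\qquad \cB_N=\cB(\tth;t_N)\subseteq\Theta,
\]
and define
\begin{equation}\label{eq:moduli}
r_N'=\sup_{\eta\in\cT_N,\ \theta\in\Theta\cap\cB(\tth;\tau_N)}\|\psi_{\theta,\eta}-\psi^*\|_{\PP,2},\qquad
s_N=\sup_{\eta\in\cT_N,\ \theta\in\cB_N}\|\psi_{\theta,\eta}-\psi^*\|_{\PP,2}.
\end{equation}
The remaining rate conditions of \citet{kmu}, collected from their Assumption~3 and Theorem~1, are
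\begin{equation}\label{eq:rates}
\begin{gathered}
N^{-1/2}\max\{(1+b_N)\log^2N,\ \delta_N\log N\}\le\tau_N\le\delta_N,\\
\max\{r_N'\log N,\ r_N'\log^{1/2}(1/r_N'),\ b_N\log(1/r_N')\}\le\delta_N.
\end{gathered}
\end{equation}
Part (b) below is their theorem. Part (a) is the more general bound that our proof delivers.

\begin{theorem}[Asymptotic Linearity of LDML]\label{thm:main}
Let Assumptions~\ref{as:jacobian}--\ref{as:nuisance} hold, and define $R_N$ by
\[
\sqrt N\,\Sigma^{-1/2}(\hth-\tth)=-\frac1{\sqrt N}\sum_{i=1}^N\Sigma^{-1/2}J^{*-1}\psi^*(Z_i)+R_N.
\]
The following statements hold uniformly over $\PP\in\cP_N$.
\begin{enumerate}[label=(\alph*)]
\item If $\tau_N\ge N^{-1/2}\log N$ for large $N$, then $R_N=O_\PP(\kappa_N)$, where
\[
\kappa_N=\delta_N+s_N\sqrt{\log N}+b_N\log N.
\]
If moreover $\kappa_N\to0$, then $\sqrt N\,\Sigma^{-1/2}(\hth-\tth)\leadsto\mathcal N(0,I_d)$.
\item If \eqref{eq:rates} holds for large $N$, then $\sqrt N\,\Sigma^{-1/2}(\hth-\tth)\leadsto\mathcal N(0,I_d)$ and $R_N=O_\PP(\rho_N)$, where
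\[
\rho_N=(b_N+r_N')\log N+r_N'\log^{1/2}(1/r_N')+b_N\log(1/r_N')+\delta_N\lesssim\delta_N.
\]
\end{enumerate}
\end{theorem}

All uniform control of sampling error comes from the next lemma, which we prove from first principles. It uses the covering condition only at $\epsilon=1/N$.

\begin{lemma}[One-Net Bound]\label{lem:net}
Let $N\ge3$ and $n\le N$. Let $\cG$ be a suitably measurable class of real functions with envelope $G$, where $\|G\|_{\PP,q}\le c$ for some $q>2$, and $\|g\|_{\PP,2}\le\sigma$ for all $g\in\cG$. Suppose that, for each finitely supported $\QQ$, at most $(aN)^v$ closed $L_2(\QQ)$-balls of radius $\|G\|_{\QQ,2}/N$ suffice to cover $\cG$. Then, for a constant $C$ depending only on $a,v,c,q$,
\[
\E\sup_{g\in\cG}\Big|\sum_{i=1}^n\big(g(Z_i)-\PP g\big)\Big|\le C\big(\sigma\sqrt{N\log N}+N^{1/q}\log N\big).
\]
\end{lemma}

\subsection{The Printed Statement}\label{sec:printed}

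Two of our corrections are misprints. The entropy bound appears in \citet{kmu} as $v\log(a\epsilon)$, which is negative for small $\epsilon$ and should be $v\log(a/\epsilon)$. Their displayed expansion also lacks the minus sign that their proof produces.

The third correction concerns $r_N'$. Our definition in \eqref{eq:moduli} is the one used in Step~III of their proof, and it agrees with Assumption~3.4 of \citet{dml}. Their Assumption~3, however, prints the quantity
\[
r_N^\circ=\sup_{\eta\in\cT_N,\ \theta\in\Theta\cap\cB(\tth;\tau_N)}\|\psi_{\theta,\eta}-\psi_{\theta,\eta^*}\|_{\PP,2},
\]
which has the same $\theta$ in both terms and so says nothing about continuity in $\theta$. With that definition the theorem is false.

\begin{proposition}[Failure of the Literal Reading]\label{prop:counter}
There is a bounded scalar score and a fixed distribution for which Assumptions~\ref{as:jacobian}--\ref{as:nuisance} hold, and \eqref{eq:rates} holds for large $N$ with $r_N^\circ$ in place of $r_N'$, but $\sqrt N\,\Sigma^{-1/2}(\hth-\tth)\leadsto\mathcal N(0,4)$.
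\end{proposition}

Theorem~\ref{thm:main}(a) still applies under the literal hypotheses, and it supplies the missing term.

\begin{corollary}[Expansion under the Literal Reading]\label{cor:literal}
Let Assumptions~\ref{as:jacobian}--\ref{as:nuisance} hold, and let \eqref{eq:rates} hold for large $N$ with $r_N^\circ$ in place of $r_N'$. Then
\[
R_N=O_\PP\big(\delta_N+\omega_N\sqrt{\log N}\big),\qquad\text{where}\quad\omega_N=\sup_{\theta\in\cB_N}\|\psi_{\theta,\eta^*}-\psi^*\|_{\PP,2},
\]
and the standard normal limit holds whenever $\omega_N\sqrt{\log N}\to0$.
\end{corollary}

\begin{remark}[Size of the Additional Term]
The modulus $\omega_N$ involves only the true nuisances and a ball of radius at most $N^{-1/2}\log N$. Hence any bound $\|\psi_{\theta,\eta^*}-\psi^*\|_{\PP,2}^2\le C\|\theta-\tth\|^\beta$ with $\beta>0$ makes the additional term vanish. \citet{kmu} already assume such a bound for variance estimation, in their Assumption~4. For the quantile score \eqref{eq:quantile}, it holds with $\beta=1$ if the propensity is bounded away from zero and $Y(1)$ has a bounded density. The additional term is then $O(N^{-1/4}\log N)$.
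\end{remark}

\section{Related Literature}\label{sec:related}

\paragraph*{Nonsmooth estimating equations and debiased machine learning.}
The strategy of localizing an approximate root and comparing it with the root of a linearized equation is classical \citep{pp}. \citet[Theorem~3.3]{dml} carry it out for cross-fitted orthogonal scores. \citet{kmu} allow the term $\delta_N\|\theta-\tth\|$ in \eqref{eq:curvature} and absorb it into the linear part. We keep both this strategy and their absorption idea. \citet[Lemma~3]{kbw} give a short argument for sample-split estimating equations at a fixed distribution. They assume consistency, invoke the Donsker property, and obtain no rate for the empirical process remainder, so their lemma does not imply Theorem~\ref{thm:main}. Recent theory for general nonlinear scores, such as \citet{linhan}, continues to import a maximal inequality.

\paragraph*{Elementary uniform deviation bounds.}
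Ghost-sample symmetrization goes back to \citet{vc}. The two-point inequality \eqref{eq:twopoint} below is, up to constants, the main technical lemma of \citet{gsz}, who use it for fast-rate PAC-Bayesian bounds. The work closest to Lemma~\ref{lem:net} is \citet[Lemma~21]{lhj}. They combine an elementary two-variable inequality with ghost-sample swaps to prove a uniform Bernstein inequality for $[-1,1]$-valued classes. \citet{portier} proves a relative deviation inequality for VC-subgraph classes by another symmetrization argument, also without entropy integrals. The bound in Lemma~\ref{lem:net} also follows, for VC-type classes, from the deeper results of \citet{cck}. We therefore claim neither the bound nor the swapping device as new. Our contribution is to show that this device, with one net and one truncation, is strong enough for the full LDML theorem, including its $q$-th moment envelope and its remainder rate.

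\section{Conclusion}

The asymptotic theory of LDML needs only a union bound over one net, a Taylor expansion of the population moment, and a comparison of the empirical equation at two points. The argument also relaxes the hypotheses. For a remainder of order $\delta_N$, the mean-square error of the score may be of order $\delta_N/\sqrt{\log N}$ rather than $\delta_N/\log N$, and it need only be controlled on $\cB_N$. Chaining would replace the factor $\sqrt{\log N}$ multiplying $s_N$ by $\sqrt{\log(1/s_N)}$. That is useful when $s_N$ decays very slowly, but under \eqref{eq:rates} both versions of the term are $O(\delta_N)$.

\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2014)]{cck}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato.
Gaussian approximation of suprema of empirical processes.
\emph{Annals of Statistics}, 42(4):1564--1597, 2014.

\bibitem[Chernozhukov et~al.(2018)]{dml}
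V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Gr\"unwald et~al.(2021)]{gsz}
P.~Gr\"unwald, T.~Steinke, and L.~Zakynthinou.
PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes.
In \emph{Conference on Learning Theory}, 2021. arXiv:2106.09683.

\bibitem[Kallus et~al.(2024)]{kmu}
N.~Kallus, X.~Mao, and M.~Uehara.
Localized debiased machine learning: Efficient inference on quantile treatment effects and beyond.
\emph{Journal of Machine Learning Research}, 25(16):1--59, 2024. arXiv:1912.12945, first posted December 2019.

\bibitem[Kennedy et~al.(2021)]{kbw}
E.~H. Kennedy, S.~Balakrishnan, and L.~Wasserman.
Semiparametric counterfactual density estimation.
arXiv:2102.12034, 2021.

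\bibitem[Li et~al.(2026)]{lhj}
Y.~Li, H.~Han, and K.-S. Jun.
Sign betting for misspecified regression: Variance adaptivity and optimal approximation.
arXiv:2610.20903, 2026.

\bibitem[Lin and Han(2026)]{linhan}
Z.~Lin and F.~Han.
Bootstrap consistency for general double/debiased machine learning estimators.
arXiv:2604.17239, 2026.

\bibitem[Pakes and Pollard(1989)]{pp}
A.~Pakes and D.~Pollard.
Simulation and the asymptotics of optimization estimators.
\emph{Econometrica}, 57(5):1027--1057, 1989.

\bibitem[Portier(2026)]{portier}
F.~Portier.
A uniform relative deviation inequality for VC-subgraph classes.
arXiv:2607.11719, 2026.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\end{thebibliography}

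\appendix

\section{Comparison with Kallus et al.\ (2024)}\label{app:compare}

The original proof twice calls the deviation inequality in Lemma~6.2 of \citet{dml}. That inequality is built from Theorems~5.1 and~5.2 of \citet{cck} in three stages. Symmetrization and chaining first bound the expected supremum in terms of the largest \emph{empirical} second moment in the class. A second symmetrization, the contraction principle, and the Hoffmann-J{\o}rgensen inequality then bound that moment in terms of the original supremum, and the resulting recursive inequality is solved. Finally, a moment inequality for suprema converts the expectation bound into a deviation bound.

In our proof a union bound replaces the first stage, the second stage is absent, and Markov's inequality replaces the third. What remains is the proof of Lemma~\ref{lem:net} below.

The deterministic part is shorter as well. The original argument obtains a preliminary rate from a five-term decomposition, linearizes at $\hth$, linearizes again to bound the infimum in \eqref{eq:estimator}, deduces $\sqrt N$-consistency, and substitutes that rate back. We use one decomposition, \eqref{eq:decomp}, throughout. After localization, the remaining operations reduce to the single line \eqref{eq:sandwich}.

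\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:theory}}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Replace $\cG$ by $\cG\cup(-\cG)$. We may then drop the absolute value, and the covers have at most $L=2(aN)^v$ elements. Fix $M>0$, and for any function $g$ let $\bar g$ denote $g/M$ clipped to $[-1,1]$.

Put $h(x,y)=x-y-y^2$. Since $\cosh u\le e^{u^2/2}$, all $x,y\in[-1,1]$ satisfy
\begin{equation}\label{eq:twopoint}
\begin{aligned}
\frac{e^{h(x,y)/8}+e^{h(y,x)/8}}2
&=e^{-(x^2+y^2)/16}\cosh\frac{(x-y)(2+x+y)}{16}\\
&\le e^{-(x^2+y^2)/16+(x-y)^2/32}\le1.
\end{aligned}
\end{equation}
Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and set $H(g)=\sum_{i=1}^nh(\bar g(Z_i),\bar g(Z_i'))$. Let $H_\xi(g)$ be the same sum after each pair $(Z_i,Z_i')$ is swapped or not according to an independent fair coin $\xi_i$.

Fix the $2n$ observations and let $\QQ$ be their empirical measure. Let $g_l$ be the centers of a cover for this $\QQ$; they do not depend on $\xi$. By independence of the coins and \eqref{eq:twopoint}, $\E_\xi e^{H_\xi(g_l)/8}\le1$ for each $l$. Jensen's inequality gives
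\[
\E_\xi\max_lH_\xi(g_l)\le8\log\sum_l\E_\xi e^{H_\xi(g_l)/8}\le8\log L.
\]
Clipping is $1$-Lipschitz, and both partial derivatives of $h$ are at most $3$ in absolute value on $[-1,1]^2$. So if $g_l$ is the center nearest to $g\in\cG$, then
\[
|H_\xi(g)-H_\xi(g_l)|\le\frac{6n}M\|g-g_l\|_{\QQ,1}\le\frac6M\|G\|_{\QQ,2}.
\]
Thus $\E_\xi\sup_gH_\xi(g)\le8\log L+6\|G\|_{\QQ,2}/M$. Swapping preserves the joint law of the observations, and $\E\|G\|_{\QQ,2}\le\|G\|_{\PP,2}\le c$. Therefore
\[
\E\sup_gH(g)\le8\log L+6c/M.
\]

Averaging $H(g)$ over the ghost sample alone gives $\sum_i(\bar g(Z_i)-\PP\bar g)-n\PP\bar g^2$, and a supremum of averages is at most the average of the supremum. We also have $\PP\bar g^2\le\sigma^2/M^2$ and $|g-M\bar g|\le G\,\ind[G>M]\le G^q/M^{q-1}$. Hence
\begin{align*}
\E\sup_g\sum_{i=1}^n\big(g(Z_i)-\PP g\big)
&\le M\,\E\sup_gH(g)+\frac{n\sigma^2}M+\frac{2nc^q}{M^{q-1}}\\
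&\le8M\log L+6c+\frac{N\sigma^2}M+\frac{2Nc^q}{M^{q-1}}.
\end{align*}
Take $M=\sigma\sqrt{N/\log N}+N^{1/q}$. The last two terms are then at most $\sigma\sqrt{N\log N}$ and $2c^qN^{1/q}$, and $\log L$ is at most a constant multiple of $\log N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove part (a). Take $N$ large, so that in particular $t_N\le\tau_N$ and $\delta_N\le c_3/4$. With $S$ and $\bth$ as in \eqref{eq:bartheta}, the identity $\PP\psi^*=0$ gives
\begin{equation}\label{eq:decomp}
\oPsi(\theta)=S+\bar m(\theta)+D(\theta),
\end{equation}
where, writing $g_{\theta,k}=\psi_{\theta,\hat\eta^{(k)}}-\psi^*$,
\[
\bar m(\theta)=\sum_{k=1}^K\frac{|\cD_k|}N\,m(\theta,\hat\eta^{(k)}),\qquad
D(\theta)=\frac1N\sum_{k=1}^K\sum_{i\in\cD_k}\big(g_{\theta,k}(Z_i)-\PP g_{\theta,k}\big).
\]

\textbf{Step I: The sampling error.}
Since $\E\|S\|^2\le dc_7^2/N$, both $S$ and $\bth-\tth$ are $O_\PP(N^{-1/2})$.

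Fix a fold $k$ and condition on $\hat\eta^{(k)}=\eta\in\cT_N$. The observations in fold $k$ remain independent with law $\PP$. As $\theta$ varies, any fixed coordinate of $g_{\theta,k}$ stays in a translate of $\cF_\eta$ and has envelope $F_\eta+F_{\eta^*}\ge F_\eta$. So Lemma~\ref{lem:net} applies with $c=2c_7$. We may take $\sigma=2c_7$ when $\theta$ ranges over $\Theta$, and $\sigma=s_N$ when it ranges over $\cB_N$. Integrate each bound over the event $\{\hat\eta^{(k)}\in\cT_N\}$, which contains $\cE$, and sum over folds and coordinates. Markov's inequality, $\PP(\cE^c)\le\Delta_N$, and $b_N\log N\to0$ then yield
\begin{equation}\label{eq:noise}
\sup_{\Theta}\|D\|=O_\PP\big(N^{-1/2}\sqrt{\log N}\big),\qquad
\sup_{\cB_N}\|D\|=O_\PP\big(N^{-1/2}\kappa_N\big).
\end{equation}

\textbf{Step II: Localization.}
Work on $\cE$. The function $f$ in \eqref{eq:curvature} has $f(0)=0$. The G\^ateaux derivative of $m$ is linear in the direction, so Assumptions~\ref{as:jacobian} and~\ref{as:score}.vii give $f'(0)=J^*(\theta-\tth)$. Apply $f(1)=f'(0)+\int_0^1(1-r)f''(r)\,dr$ with $\eta=\hat\eta^{(k)}$ and average over folds to obtain
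\begin{equation}\label{eq:taylor}
\|\bar m(\theta)-J^*(\theta-\tth)\|\le\delta_N\big(\|\theta-\tth\|+N^{-1/2}\big)\qquad\text{on }\Theta\cap\cB(\tth;\tau_N).
\end{equation}
For $\theta\in\Theta\setminus\cB_N$ we therefore have
\[
\|\bar m(\theta)\|\ge
\begin{cases}
(c_3-\delta_N)t_N-\delta_NN^{-1/2}&\text{if }\|\theta-\tth\|<\tau_N,\text{ by \eqref{eq:taylor}},\\
\tfrac12(c_3\tau_N\wedge c_2)-\delta_N\tau_N&\text{otherwise, by \eqref{eq:bias} and Assumption~\ref{as:score}.iii}.
\end{cases}
\]
Both bounds are at least $c_3t_N/4$ for large $N$. On the other hand, $\|\oPsi(\hth)\|\le\|\oPsi(\tth)\|+\varepsilon_N$, so \eqref{eq:decomp}--\eqref{eq:taylor} give
\[
\|\bar m(\hth)\|\le\|\bar m(\tth)\|+2\|S\|+2\sup_\Theta\|D\|+\varepsilon_N=O_\PP\big(N^{-1/2}\sqrt{\log N}\big).
\]
This rate is $o(t_N)$, as is the rate of $\bth-\tth$. Hence, with probability tending to one, $\cE$ holds and both $\hth$ and $\bth$ lie in $\cB_N\subseteq\Theta$.

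\textbf{Step III: Comparison with $\bth$.}
Work on this last event. By \eqref{eq:bartheta}, \eqref{eq:decomp}, and \eqref{eq:taylor}, every $\theta\in\cB_N$ satisfies
\[
\|\oPsi(\theta)-J^*(\theta-\bth)\|\le e_N+\delta_N\|\theta-\bth\|,\qquad
e_N=\sup_{\cB_N}\|D\|+\delta_N\big(\|\bth-\tth\|+N^{-1/2}\big).
\]
Using this at $\hth$ and at $\bth$, with \eqref{eq:estimator} in between, we get
\begin{equation}\label{eq:sandwich}
(c_3-\delta_N)\|\hth-\bth\|-e_N\le\|\oPsi(\hth)\|\le\|\oPsi(\bth)\|+\varepsilon_N\le e_N+\varepsilon_N.
\end{equation}
By Step~I and Assumption~\ref{as:nuisance}.iii, $2e_N+\varepsilon_N=O_\PP(N^{-1/2}\kappa_N)$. Since $R_N=\sqrt N\,\Sigma^{-1/2}(\hth-\bth)$ and the eigenvalues of $\Sigma$ are at least $c_5$, we conclude that $R_N=O_\PP(\kappa_N)$.

The summands $\Sigma^{-1/2}J^{*-1}\psi^*(Z_i)$ are independent and centered. They have identity covariance and $L_q$-norm at most $\sqrt d\,c_7/(c_3\sqrt{c_5})$, with $q>2$. Lyapunov's theorem thus applies to each linear combination of their coordinates, along any sequence of distributions from the $\cP_N$. This gives the normal limit when $\kappa_N\to0$ and proves part (a).

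\textbf{Deducing part (b).}
Under \eqref{eq:rates}, for large $N$ we have $\tau_N\ge N^{-1/2}\log N$ and $s_N\le r_N'\le1$, so $\kappa_N\le\rho_N$. Every term of $\rho_N$ other than $b_N\log N$ is at most $\delta_N$ by hypothesis. If $b_N\le r_N'$, then $b_N\log N\le r_N'\log N\le\delta_N$. Otherwise,
\[
(\tfrac12-\tfrac1q)\,b_N\log N=b_N\log(1/b_N)\le b_N\log(1/r_N')\le\delta_N.
\]
Thus $\kappa_N\le\rho_N\lesssim\delta_N\to0$, and part (a) applies.
\end{proof}

\begin{remark}[Averaging Foldwise Solutions]
\citet{kmu} also treat the average $K^{-1}\sum_k\hth^{(k)}$, where $\hth^{(k)}$ solves the equation from fold $k$ alone to tolerance $\varepsilon_N$. Let $S_k$ be the mean of $\psi^*$ over that fold. Since $|\cD_k|\asymp N$, Steps~I--III apply to a single fold and give $\hth^{(k)}=\tth-J^{*-1}S_k+O_\PP(N^{-1/2}\kappa_N)$. The weights $|\cD_k|/N$ differ from $1/K$ by at most $1/N$, so $K^{-1}\sum_kS_k-S=O_\PP(N^{-3/2})$. Theorem~\ref{thm:main} therefore holds for this estimator too.
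\end{remark}

\subsection{Proofs for Section~\ref{sec:printed}}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $Z$ be uniform on $\{-1,1\}$. Take $\Theta=[-2,2]$, $\tth=0$, $\eta_1^*=\eta_2^*=0$, and
\[
\psi(z;\theta,\eta_1,\eta_2)=\theta-z\big(1+\ind[\theta\ne0]+\eta_2\big).
\]
Let $\cT_N$ consist of the constant pairs $(0,u)$ with $|u|\le1/N$, and set $\hat\eta^{(k)}=\eta^*$ and $\varepsilon_N=0$.

The moment $m(\theta,\eta)=\theta-\PP[Z\eta_2(Z)]$ is affine and equals $\theta$ for $\eta\in\cT_N$. Hence identification and orthogonality hold, $J^*=\Sigma=1$, and the left sides of \eqref{eq:bias} and \eqref{eq:curvature} vanish. Each $\cF_\eta$ consists of functions on two points bounded by $5$, so the covering condition holds with $F_\eta=5$ and $a=v=2$. Finally, $r_N^\circ=1/N$. With $q=4$ and $\tau_N=\delta_N=N^{-1/5}$, condition \eqref{eq:rates} holds for large $N$ with $r_N^\circ$ in place of $r_N'$.

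Let $\bar Z$ be the sample mean. The unique root of $\oPsi(\theta)=\theta-\bar Z(1+\ind[\theta\ne0])$ is $\hth=2\bar Z\in\Theta$. Thus $\sqrt N\,\hth\leadsto\mathcal N(0,4)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:literal}]
Since $t_N\le\tau_N$ for large $N$, the triangle inequality gives $s_N\le r_N^\circ+\omega_N$. The calculation for part (b), with $r_N^\circ$ in place of $r_N'$, gives $r_N^\circ\sqrt{\log N}+b_N\log N\lesssim\delta_N$. Hence $\kappa_N\lesssim\delta_N+\omega_N\sqrt{\log N}$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\end{document}
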